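# Higher-Order Accuracy of Resampling NANCOVA: When Ranks May Be Bootstrapped as Independent Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Resampling NANCOVA ranks the data once and then bootstraps the rank transforms as if they were independent observations. We ask what the neglected dependence costs in type-I error. We assume fixed numbers of groups and covariates, nondegenerate distributions, and an outcome with a conditional density given the covariates.

(i) If all groups have the same joint distribution, the cost vanishes at order $1/N$. For hypotheses with one degree of freedom, the level error is $O(N^{-3/2+\epsilon})$, and it is $O(N^{-2+\epsilon})$ if a vanishing noise is added to the statistic. The competing $\chi^2$ and $F$ approximations have $1/N$ terms, which we compute for two balanced groups. (ii) For three or more balanced groups with the same joint distribution, the bootstrapped ANOVA-type test of no group effect at the 5% level is liberal at order $1/N$. A Wald-type version keeps the rates in (i). (iii) If only the marginal distributions agree, as the NANCOVA hypothesis permits, explicit two-group examples have $1/N$ errors of either sign. (iv) For continuous covariates, bootstrapping the Wald-type statistic from within-group checkerboard copulas has level error $O(N^{-3/2+\epsilon})$ under equal marginals alone.

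***Keywords:*** analysis of covariance, rank transform, bootstrap, Edgeworth expansion, copula, type-I error

## 1 Introduction

*Nonparametric analysis of covariance* (NANCOVA) was introduced by Bathke and Brunner [1] to adjust rank-based group comparisons for baseline covariates. Its approximate tests reject too often in small samples. Thiel, Sattler, Bathke and Zimmermann [18] therefore proposed a bootstrap test. They proved that its level converges to the nominal value and found it much less liberal in simulations. Their theorem cannot explain this improvement, because for two groups the $\chi^2$ approximation is asymptotically exact as well.

The usual explanation would be an *asymptotic refinement*. For studentized smooth functions of means, two-sided bootstrap tests have level error $O(N^{-2})$ instead of $O(N^{-1})$ [2, 12]. However, the bootstrap in [18], like the wild bootstrap of Friedrich et al. [9], never recomputes the ranks. It imitates an unobservable *oracle statistic*, in which the true distribution functions replace the empirical ones. The rank statistic differs from the oracle by a term of order $N^{-1/2}$, much larger than the error that a refinement should remove. Can a bootstrap of *frozen ranks* provide a refinement at all?

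To our knowledge, this question has not been studied. Edgeworth expansions are available for linear rank statistics [4, 17], for U-statistics [3, 6], and for symmetric statistics with remainder $o(N^{-1})$ [5]. Helmers [13] obtained a refinement for studentized U-statistics, but there the statistic is recomputed from resampled data. Fogarty [8] derived refinements for prepivoted permutation tests, assuming that the required expansions exist. Recent work on covariate-adjusted rank tests concerns limit distributions and efficiency [16].

In this paper, we answer the question for outcomes with a conditional density, under the nondegeneracy assumptions of Section 2.2. If the groups share one joint distribution, the laws of the rank statistic and the oracle agree beyond order $1/N$, and frozen ranks yield a refinement for Wald-type statistics. This includes the two-group test of [18] without any change. The refinement can be lost in two ways: through the ANOVA-type statistic in three or more groups, and through dependence structures that differ between groups. We compute both errors in balanced designs, the second for a family of examples. For continuous covariates, we give a test that has neither.

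**Paper Outline.** Section 2 fixes notation and assumptions, and Section 3 states the results. Section 4 relates them to the simulations in [18], and Section 5 concludes. All proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Basic Definitions

We observe independent vectors $\mathbf X_{ik}=(X_{ik}^{(0)},\dots,X_{ik}^{(d)})'$, $k=1,\dots,n_i$, identically distributed within each group $i=1,\dots,a$. Component $0$ is the outcome, and the others are covariates. Put $N=\sum_i n_i$ and $\pi_i=n_i/N$.

**Rank Transforms.** A *normalized* cdf is the mean of the left- and right-continuous versions. Let $H^{(r)}$ be the $\pi$-weighted average of the normalized group cdfs of component $r$, and let $R_{ik}^{(r)}$ be the pooled mid rank. The *asymptotic rank transforms* (ARTs) and *rank transforms* (RTs) are
$$Y_{ik}^{(r)}=H^{(r)}(X_{ik}^{(r)}),\qquad \widehat Y_{ik}^{(r)}=(R_{ik}^{(r)}-\tfrac12)/N .$$
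We write $P_i$ for the law of the ART vector $\mathbf Y_{ik}$.

### 2.2 Technical Assumptions

- **(B1)** Each component has the same marginal distribution in all groups.
- **(B2)** The numbers $a,d$ and the group distributions are fixed, and each $\pi_i$ has a positive limit.
- **(B3)** Each $P_i$ has a nonsingular covariance matrix.
- **(B4)** In each group, the outcome has a conditional Lebesgue density given the covariates.

Assumption (B1) combines the hypothesis of no group effect with the randomization assumption of [18]. Assumptions (B2) and (B3) correspond to the remaining assumptions there. Assumption (B4) is new. It excludes ties in the outcome but allows discrete or ordinal covariates. Some results also require

- **(E)** $P_1=\dots=P_a$.

This holds in a randomized trial in which treatment affects no subject. It does not follow from (B1).

### 2.3 Test Statistics

Let $K$ be a fixed $c\times a$ contrast matrix with orthonormal rows. Consider any array $\mathbf y_{ik}$ with group means $\bar{\mathbf y}_i$, unbiased sample covariance matrices $C_i$, and given centers $\mathbf q_i$. Let $\widehat\gamma$ be the coefficient for regressing the outcome on the covariates, computed from $\sum_i(n_i-1)C_i$. With $\widehat\beta=(1,-\widehat\gamma')'$, define
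$$\widehat\Omega=K\operatorname{diag}\big(\widehat\beta'C_i\widehat\beta/\pi_i\big)K',\qquad t=\sqrt N\,M(\widehat\Omega)\,K\big(\widehat\beta'(\bar{\mathbf y}_i-\mathbf q_i)\big)_{i\le a}.$$
For $M(\Omega)=(\operatorname{tr}\Omega/\operatorname{tr}\Omega^2)^{1/2}I$, the square $|t|^2$ is the *ANOVA-type statistic* (ATS) of [18]. For $M(\Omega)=\Omega^{-1/2}$, it is the *Wald-type statistic* (WTS). The two coincide when $c=1$. On singular samples, $t$ may be defined arbitrarily.

We use three versions:

- $t$ is computed from the RTs, with all centers equal to $\frac12$.
- The oracle $t^\circ$ is computed in the same way from the ARTs.
- $t^*$ is computed from RT vectors drawn with replacement within groups, centered at the group means of the RTs.

**Optional Noise.** Put $T=|t+\sigma Z|^2$, where $Z$ is an independent standard normal vector, and define $T^\circ$ and $T^*$ likewise. We allow two choices:
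$$\sigma=0,\quad \eta_N=N^{-3/2};\qquad\text{or}\qquad \sigma=N^{-\varrho}\ \text{ with fixed } 1\le\varrho<\tfrac32,\quad \eta_N=N^{-2}.$$
Adding noise to remove lattice effects is a known device [15].

Fix $\alpha\in(0,1)$, and let $x^*$ be the conditional $(1-\alpha)$ quantile of $T^*$ given the data. The test of [18] uses the ATS with $\sigma=0$ and rejects if $T>x^*$.

We write $\widetilde O(b_N)$ for a quantity that is $O(N^\epsilon b_N)$ for every $\epsilon>0$. The $\chi^2_c$ distribution has cdf $G_c$, density $g_c$, and $(1-\alpha)$ quantile $x_\alpha$. The standard normal distribution has density $\varphi$ and $(1-\alpha/2)$ quantile $z$.

## 3 Accuracy of Resampling NANCOVA

**Motivation.** Under (E), both $t$ and $t^\circ$ arise by splitting a pooled array at random into groups. After studentization, the pooled moments enter the law of the squared statistic only in the $1/N$ term. The pooled moments of RTs and ARTs have the same limits. The two statistics should therefore be much closer in law than in value.

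**Theorem 1.** *Under (B1)–(B4) and (E), for both the ATS and the WTS,*
$$\sup_x|P(T\le x)-P(T^\circ\le x)|=\widetilde O(\eta_N).$$

For $\sigma=0$, the exponent $3/2$ cannot be improved in general. With $d=0$ and two balanced groups, $T$ is a function of an integer rank sum whose standard deviation is $O(N^{3/2})$. Thus $T$ has an atom of order at least $N^{-3/2}$, while $T^\circ$ is continuous.

**Theorem 2.** *Under (B1)–(B4) and (E), the frozen-rank bootstrap of the WTS satisfies*
$$P(T>x^*)=\alpha+\widetilde O(\eta_N).$$
*In particular, the test of [18] has level error $\widetilde O(N^{-3/2})$ when $c=1$.*

**Tests Without Refinement.** Let $\mu_3$ and $\mu_4$ be the third and fourth standardized moments of the residual from the linear regression of the outcome ART on the covariate ARTs. For two groups, the $F$ approximation in [18] uses $1$ and $\widehat f_0$ degrees of freedom, where $\widehat f_0$ is the Welch–Satterthwaite estimator.

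**Theorem 3.** *Assume (B1)–(B4), (E), equal group sizes, $c=a-1$, and $\sigma=0$. The following levels hold up to $\widetilde O(N^{-3/2})$.*

*(a) For $a=2$, the $\chi^2$ and $F$ approximations have the respective levels*
$$\alpha+\frac{z\varphi(z)}N\Big[z^2+2d-1-\frac{\mu_4(z^2-3)}6\Big],\qquad \alpha+\frac{z\varphi(z)}N\Big[2d-\frac{(\mu_4-3)(z^2-3)}6\Big].$$

*(b) For $a\ge3$, the frozen-rank bootstrap of the ATS has level*
$$\alpha+\frac{(a-2)\,x_\alpha g_c(x_\alpha)}{2(a-1)N}\Big(3-\frac{x_\alpha}{a+1}\Big)\Big[\mu_3^2x_\alpha+(a-1)(\mu_4-1-\mu_3^2)\Big].$$

The last bracket is positive, since $\mu_4>1+\mu_3^2$ for continuous distributions. Cantelli's inequality gives $P(\chi_c^2\ge3(c+2))\le0.04$, so $x_{0.05}<3(a+1)$. At the 5% level, the test in (b) is therefore eventually liberal for every distribution covered. By Theorem 2, switching to the WTS removes this term.

**Unequal Copulas.** Assumption (E) cannot be dropped from Theorem 2. Let $\lambda:[0,1]^2\to[-1,1]$ integrate to zero in each variable, with $\lambda(1-u_0,1-u_1)=\lambda(u_0,u_1)$. Then $1\pm\lambda$ are copula densities. With $\ell_r=\sqrt{12}(u_r-\frac12)$, put
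$$\rho=\iint\ell_0\ell_1\lambda,\qquad m_r(u)=\sqrt{12}\iint_{u_r\le u}\ell_{1-r}\,\lambda,\qquad \Delta=\int_0^1(m_0^2+m_1^2)-4\rho^2 .$$

**Theorem 4.** *Let $a=2$, $d=1$, $n_1=n_2$, and $\sigma=0$. Suppose that the groups have the same continuous marginals and copula densities $1+\lambda$ and $1-\lambda$. Then*
$$P(T>x^*)=\alpha+2\Delta z\varphi(z)/N+\widetilde O(N^{-3/2}).$$

Both signs occur. With $w_r=2u_r-1$, the choice $\lambda=w_0w_1$ gives $\Delta=-8/45$, and $\lambda=\frac12(5w_0^3-3w_0)w_1$ gives $\Delta=2/315$. These constants are small, but they show that the rate is lost.

**Copula Bootstrap.** Under (E), a permutation test is exact. Under (B1) alone, the groups are not exchangeable, and we propose the following procedure for continuous data.

1. Rank each component *within* each group.
2. In group $i$, draw $n_i$ of these rank vectors with replacement. Subtract independent uniform $(0,1)$ variables from all entries and divide by $n_i$.
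3. Pool the draws, rank them anew, and compute $t^\dagger$ exactly as $t$ is computed from the data.

Step 2 samples from the empirical checkerboard copula [10]; see [14] for related copula resampling. All marginals are uniform, so the bootstrap population satisfies (B1) exactly while each group keeps its dependence structure. Let $x^\dagger$ be the conditional $(1-\alpha)$ quantile of $|t^\dagger|^2$.

**Theorem 5.** *Assume (B1)–(B4) and continuous marginal distributions of the covariates. For the WTS with $\sigma=0$, whether or not (E) holds,*
$$P(T>x^\dagger)=\alpha+\widetilde O(N^{-3/2}).$$

## 4 Comparison with Published Simulations

We ran no new simulations. The table compares our expansions through order $1/N$ with the balanced two-group results in [18], for $d=1$ and $\alpha=5\%$. We use the illustrative value $\mu_4=3$. Each reported pair refers to the ordinal and the real-data scenario.

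| Test | Expansion, $N=20$ | Reported | Expansion, $N=40$ | Reported |
|---|---|---|---|---|
| $\chi^2$ | 7.5 | 8.34, 7.82 | 6.3 | 6.14, 6.66 |
| $F$ | 6.1 | 6.76, 5.48 | 5.6 | 6.42, 5.50 |
| Bootstrap | 5.0 | 3.82, 3.00 | 5.0 | 4.64, 4.40 |

The comparison is only qualitative, because these outcomes have ties and the Monte Carlo standard error is about 0.3 points. The balanced four-group simulations in [18], with $N\le80$, do not show the excess in Theorem 3(b). Our results do not determine the sample size at which that term becomes dominant.

## 5 Conclusion

**Frozen Ranks.** Under (B1)–(B4) and equal joint distributions, a bootstrap of the WTS may ignore the dependence between ranks and still remove the $1/N$ level error. Under equal marginals alone this can fail. For continuous covariates, re-ranking samples from the within-group copulas restores the refinement.

**Future Work.** Our proofs do not cover tied outcomes, pseudo ranks in unbalanced designs, or factorial hypotheses under which the outcome marginals differ. We also leave open whether the level error in Theorem 2 is $\widetilde O(N^{-2})$ without added noise.

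## A Proofs

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(N^{-p})$ for every $p$. A random quantity is $\widetilde O(b_N)$ if, for every $\epsilon>0$, its modulus is at most $N^\epsilon b_N$ w.o.p. Constants may depend on the group distributions.

### A.1 Sampling Schemes

We treat the four statistics together. Draw independent $U_{ik}\sim Q_i$ in $[0,1]^{d+1}$. Either use them as they are (*raw* mode) or replace them by their pooled RTs (*ranked* mode).

| Statistic | $Q_i$ | Mode |
|---|---|---|
| $t$ | $P_i$ | ranked |
| $t^\circ$ | $P_i$ | raw |
| $t^*$ | empirical law of the RTs in group $i$ | raw |
| $t^\dagger$ | checkerboard copula of group $i$ | ranked |

The first row uses that ARTs and data almost surely have the same ranks. The last row is considered only for continuous covariates. In the two bootstrap schemes, probabilities are conditional on the data, and bounds hold uniformly on a data event that occurs w.o.p.

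In both ranked schemes, the $Q_i$ have common marginals whose normalized cdfs act almost surely as the identity. By (B4), the outcome ART is uniform and has a conditional density given the other ARTs.

**Sample Moments.** Fix $L\ge2$. Let $V$ list the group means of all monomials of degree $1,\dots,L$ in the raw or ranked array, and let $v$ list the corresponding moments of the $Q_i$.

An RT is an average of $N$ pairwise comparisons. Each entry of $V$ is therefore an average of bounded kernels over index tuples of fixed length, and $EV-v=O(1/N)$. Changing one observation changes $V$ by $O(1/N)$. McDiarmid's inequality gives
$$\xi:=\sqrt N(V-v)=\widetilde O(1),\qquad E|\xi|^p=O(1)\ \text{ for all }p.\tag{1}$$

Let $\theta=\theta(Q)$ be a sufficiently long finite list of moments of the $Q_i$. In ranked mode, it also lists the probabilities of the coordinatewise order patterns of a bounded number of independent draws. In both bootstrap schemes,
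$$\theta(Q)-\theta(P)=\widetilde O(N^{-1/2}).\tag{2}$$

For $t^*$, this is (1) applied to the first scheme. For $t^\dagger$, the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality shows that each draw lies within $\widetilde O(N^{-1/2})$ of the ART vector that generated it. Since the draws have uniform coordinates, replacing them by these ARTs changes an order pattern with probability $\widetilde O(N^{-1/2})$. Moments and pattern probabilities under the empirical laws of the ARTs are bounded V-statistics, to which McDiarmid's inequality applies again. This proves (2).

**Smooth and Admissible Statistics.** Call $S=\sqrt N\,\Psi(V)$ *smooth* if $\Psi$ vanishes at $V=v$ and is a $C^\infty$ function of $(V,v,\pi,1/N)$ with bounded derivatives. Let $\Lambda$ be its delta-method covariance, with the argument $1/N$ set to zero.

Call $S$ *admissible* if, in addition, the derivative of $\Psi$ at $v$ involves only the group means and has the form
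$$(\bar{\mathbf y}_i)_i\mapsto M_0K(\beta'\bar{\mathbf y}_i)_i .$$
Here $M_0$, $M_0^{-1}$ and $\beta$ are bounded, and the outcome entry of $\beta$ is $1$. In both modes,
$$\Lambda=M_0K\operatorname{diag}\big(\beta'\operatorname{Cov}(Q_i)\beta/\pi_i\big)K'M_0' .$$
Indeed, ranking adds the same linear term to every group mean, and $K$ annihilates it.

By (B3), (1) and (2), our four statistics are admissible after multiplication by a smooth cutoff equal to $1$ near $v(P)$. W.o.p. this changes nothing, and we use the cutoff versions from now on. For the WTS, $\Lambda=I$ in all four schemes.

### A.2 Moments and Cumulants

Write $\Phi_\Lambda$ for $\mathcal N(0,\Lambda)$ and $\varphi_\Lambda$ for its density.

**Lemma 1.** *Let $S$ be smooth and $f$ a polynomial. If $f$ is odd, then $Ef(S)=O(N^{-1/2})$. If $f$ is even, then*
$$Ef(S)=\int f\,d\Phi_\Lambda+N^{-1}\mathcal E(f;\theta)+O(N^{-2}).$$
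*The function $\mathcal E$ is linear in $f$, smooth in $(\theta,\pi)$, and otherwise depends only on $\Psi$ and the mode. Such an expansion also holds, uniformly, when a fixed array of $N$ points in the cube is split at random into groups. In that case, $v$ and $\theta$ consist of its pooled moments.*

*Proof.* For a multi-index $\nu$, expand $E(V-v)^\nu$ over index tuples. Sort the tuples by which indices coincide and to which groups they belong. The number of tuples of each type is a product of falling factorials of the $n_i=\pi_iN$, and each expectation is a polynomial in $\theta$. Hence
$$E(V-v)^\nu=\sum_{l\ge0}N^{-l}p_{\nu l}(\theta,\pi),$$
a finite sum with smooth coefficients. For a random split, inclusion probabilities are ratios of falling factorials, and sums over distinct points are polynomials in $N\theta$. The same formula then holds as a convergent power series.

Keep $\theta$ and $\pi$ fixed and multiply all $n_i$ by an integer tending to infinity, replicating the array in the split case. By (1), or by Hoeffding's inequality for sampling without replacement, $p_{\nu l}=0$ for $l<|\nu|/2$. By the central limit theorem, the coefficient with $l=|\nu|/2$ is the Gaussian moment.

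For a monomial $f$ of degree $j$, expand $N^{j/2}f(\Psi(V))$ in $V-v$ through degree $j+3$, and expand its coefficients in $1/N$. The expansion starts at degree $j$, and the remainder has expectation $O(N^{-2})$. Only the powers $N^{j/2-l}$ with integer $l\ge j/2$ occur. ∎

Let $\widetilde S$ be obtained from $S$ by replacing $\Psi$ with its Taylor polynomial of degree four at $v$. Then $S-\widetilde S$ is $\widetilde O(N^{-2})$, and it is $O(N^{-2})$ in every $L^p$. For some fixed $D$, the statistic $\widetilde S$ is a sum over $\{1,\dots,N\}^D$ of terms bounded by $CN^{1/2-D}$. Each term depends only on the observations in its tuple.

We use the following bound of Féray, Méliot and Nikeghbali [7, Theorem 5]. If $n$ variables bounded by $A$ have a dependency graph of maximal degree less than $B$, then the $j$-th cumulant of their sum has modulus at most $n(2B)^{j-1}j^{j-2}A^j$. Joining tuples that share an index gives $B=O(N^{D-1})$, so
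$$|\kappa_j(s'\widetilde S)|\le(C|s|)^j\,j!\,N^{1-j/2}.\tag{3}$$

### A.3 Characteristic Functions at High Frequencies

Ranks lie on a lattice, so Cramér's condition fails. The next lemma replaces it. Conditioning on all but a few observations follows the treatment of U-statistics in [3, 6].

**Lemma 2.** *Let $S$ be admissible, $c_0>0$, and $0<\epsilon<1$. In each scheme, for every $p$,*
$$\sup_{c_0\sqrt N\le|s|\le N^{3/2-\epsilon}}|Ee^{\mathrm is'\widetilde S}|=O(N^{-p}).$$

*Proof.* Put $\tau=|s|/\sqrt N\in[c_0,N^{1-\epsilon}]$ and $b=K'M_0's/|s|$. Then $\sum_jb_j=0$, and there is a group $i$ for which $\omega=b_i/\pi_i$ is bounded away from zero.

Call $m=\lfloor N^{\epsilon/2}\rfloor$ observations of this group *free*, and condition on all others. Let $V(u)$ be the value of $V$ when one free observation equals $u$ and the other free observations equal $0$. Let $\psi(u)$ be the corresponding value of $s'\widetilde S$, minus its value at $u=0$. We first show that, w.o.p. in the conditioning variables,
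$$\Big|\int e^{\mathrm i\psi}\,dQ_i\Big|\le1-\delta\tag{4}$$
for a constant $\delta\in(0,1)$. All $o(1)$ terms below are uniform in $u$ and $s$.

We use the following consequence of Bernstein's inequality and a union bound over a grid.

**(I)** W.o.p., among $n\asymp N$ independent uniform variables, every subinterval of $[0,1]$ of length $h\ge N^{-1+\epsilon/2}$ contains $nh(1+o(1))$ points.

*Step 1: the form of $\psi$.* W.o.p. $V(0)=v+o(1)$, and always $V(u)-V(0)=O(1/N)$. Hence
$$\psi(u)=\tau\,\ell'N(V(u)-V(0))+O(\tau/N),\tag{5}$$
where $\ell$ is within $o(1)$ of the linear form $\sum_jb_j\beta'\bar{\mathbf y}_j$.

In raw mode, $NV(u)$ is a constant plus a polynomial in $u$. In ranked mode, let $\widehat F_j^{(r)}$ and $\widehat H^{(r)}$ be the normalized group and pooled empirical cdfs of the other $N-1$ points. Then
$$N\bar y_j^{(r)}(u)=\text{const}+1\{j=i\}\,\pi_i^{-1}\widehat H^{(r)}(u_r)-\widehat F_j^{(r)}(u_r)+O(1/N).\tag{6}$$
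For higher monomials, note that each other RT changes by at most $1/N$, through a comparison with one coordinate of $u$. Linearizing in these changes gives weighted empirical cdfs, with total error $O(1/N)$ in $NV(u)$. Thus, in both modes,
$$\psi(u)=\text{const}+\tau\,q\big(\Gamma_1(u_{r_1}),\dots,\Gamma_J(u_{r_J})\big)+o(1).\tag{7}$$
Here $J$ is fixed, each $\Gamma_j:[0,1]\to[0,1]$ is monotone, and $q$ is a polynomial of degree at most $L$ with bounded coefficients.

Let $\mathbf e_0$ be the unit vector of the outcome. We also have
$$\psi(u)=\text{const}+\tau(\omega\beta'u+o(1)),\qquad \psi(u+h\mathbf e_0)-\psi(u)=\tau\omega h+o(1)\quad(h\asymp1/\tau).\tag{8}$$
The first relation holds $P_i$-almost everywhere in the scheme for $t$, and everywhere in the other schemes. The second holds whenever both arguments lie in the cube.

In raw mode, (8) is immediate from (5). In ranked mode, the first relation follows from (6), DKW, and $\sum_jb_j=0$. For the second, (I) and $m=o(Nh)$ show that the moving outcome passes $n_jh(1+o(1))$ outcomes of each group $j$. So $NV$ changes by $O(h)$, and (5) and (6) apply.

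*Step 2: the case $Q_i=P_i$.* Let $\varepsilon(h)$ be the total variation norm of the difference between $P_i$ and its translate by $h\mathbf e_0$. By (B4) and the continuity of translation in $L^1$, $\varepsilon(h)\to0$ as $h\to0$.

Choose $h>0$ minimal with $e^{\mathrm i\tau\omega h}=-1$. By (8), translation by $h\mathbf e_0$ reverses the sign of $e^{\mathrm i\psi}$ up to $o(1)$, except on a strip of probability $h$. Therefore
$$2\Big|\int e^{\mathrm i\psi}dP_i\Big|\le\varepsilon(h)+h+o(1).$$
This proves (4) when $\tau$ exceeds a large constant $\tau_0$.

For $c_0\le\tau\le\tau_0$, use the first relation in (8). The variable $\beta'\mathbf Y_{i1}$ has a density. Its characteristic function is therefore bounded away from $1$ in modulus, uniformly over compact sets of $\beta$ and of nonzero arguments. This gives (4) again.

*Step 3: the bootstrap schemes.* Let $\Gamma$ apply normalized empirical cdfs of the ARTs coordinatewise: the pooled ones for $t^*$, and those of group $i$ for $t^\dagger$. Then
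$$\int e^{\mathrm i\psi}dQ_i=\frac1{n_i}\sum_ke^{\mathrm i\psi(\Gamma(\mathbf Y_{ik}))}+o(1).\tag{9}$$
For $t^*$, this is exact. For $t^\dagger$, a draw differs from $\Gamma(\mathbf Y_{ik})$ by $O(1/N)$. By (I), such a displacement passes $O(N^{\epsilon/2})$ points, so it changes $\psi$ by $O(\tau N^{\epsilon/2-1})=o(1)$.

The function $\psi\circ\Gamma$ again has the form (7). We claim that a law of large numbers holds w.o.p., uniformly over all functions $\exp(\mathrm i\tau q(\Gamma_1,\dots,\Gamma_J))$ of this form.

Put $\delta_N=N^{-\epsilon/8}$. Round each $\Gamma_j$ to multiples of $\delta_NN^{\epsilon-1}$, and round the coefficients of $\tau q$ to multiples of $\delta_N$. This changes the function uniformly by $O(\delta_N)$. A rounded monotone function has $O(N^{1-7\epsilon/8})$ jumps. The rounded class therefore has at most
$$\mathcal N=\exp\big(O(N^{1-7\epsilon/8}\log N)\big)$$
restrictions to any $n_i$ points. Pollard's inequality [11, Theorem 9.1], applied to real and imaginary parts, bounds the probability of a uniform deviation above $\delta_N$ by $C\mathcal N\exp(-n_i\delta_N^2/C)$. Since $n_i\delta_N^2\asymp N^{1-\epsilon/4}$, the claim follows.

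Thus (9) equals $\int e^{\mathrm i\psi\circ\Gamma}dP_i+o(1)$. By DKW and (I) for the data, $\psi\circ\Gamma$ satisfies (8), with the first relation holding $P_i$-almost everywhere. Step 2 now proves (4).

*Step 4: interactions.* Write $U_1,\dots,U_m$ for the free observations. Subtracting the value at $U_1=\dots=U_m=0$, write
$$s'\widetilde S-\text{const}=\sum_{k\le m}\psi(U_k)+R .$$
A tuple with at most one distinct free index contributes nothing to $R$. There are $O(m^2N^{D-2})$ other tuples. So $R$ is a sum of functions of at most $D$ free observations each, and their supremum norms add up to $O(\tau m^2/N)\le C$.

Expand $e^{\mathrm iR}$ in its power series. Each product of $l$ summands leaves at least $m-Dl$ free observations untouched, and each of these contributes a factor (4). The conditional characteristic function is therefore bounded by
$$\sum_{l\ge0}\frac{C^l}{l!}(1-\delta)^{m-Dl}=O\big((1-\delta)^m\big).$$
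This is $O(N^{-p})$ for every $p$. ∎

### A.4 Edgeworth Expansion

Let $\Pi_x$ be the orthogonal projection in $L^2(\Phi_\Lambda)$ of $1\{|y|^2\le x\}$ onto the polynomials of degree at most nine. It is even and has the same $\Phi_\Lambda$-integral as the indicator. Its coefficients are smooth in $(x,\Lambda)$ for $x>0$. They are bounded and Lipschitz in $\Lambda$, uniformly in $x$.

**Lemma 3.** *For admissible $S$, in each scheme and uniformly in $x$,*
$$P(|S+\sigma Z|^2\le x)=E\,\Pi_x(S)+\widetilde O(\eta_N).$$
*Moreover, $|S+\sigma Z|$ lies in any given interval of length $h$ with probability $O(h)+\widetilde O(\eta_N)$.*

*Proof.* By Lemma 1, $\widetilde S$ has mean $O(N^{-1/2})$ and covariance $\Lambda+O(1/N)$. By (3), for $|s|\le c_0\sqrt N$ with $c_0$ small,
$$Ee^{\mathrm is'\widetilde S}=\exp\big(-\tfrac12s'\Lambda s+\rho_1(s)+\rho_2(s)+\rho_3(s)+O(N^{-2}|s|^6)\big).$$
Here $\rho_l$ is a polynomial of degree at most $l+2$ with coefficients $O(N^{-l/2})$. The moduli of the terms after the first add up to at most $C+\frac14s'\Lambda s$.

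Expand their exponential and keep the products $\rho_{l_1}\cdots\rho_{l_k}$ with $\sum l_j\le3$. This gives the Fourier transform of $p\varphi_\Lambda$, where $p$ is a real polynomial of degree at most nine with bounded coefficients. The error is at most $CN^{-2}(1+|s|)^Ce^{-s'\Lambda s/4}$. Comparing Taylor coefficients at $s=0$ shows that the moments of $\widetilde S$ and $p\varphi_\Lambda$ through order nine differ by $O(N^{-2})$. Hence
$$\int_{|y|^2\le x}p\varphi_\Lambda=\int\Pi_x\,p\varphi_\Lambda=E\,\Pi_x(S)+O(N^{-2}).$$

Let $\sigma=N^{-\varrho}$, and choose $\epsilon<\frac32-\varrho$. The noise multiplies the characteristic function by $e^{-\sigma^2|s|^2/2}$. This factor is $1+O(N^{-2}|s|^2)$, and its integral over $|s|>N^{3/2-\epsilon}$ is negligible. Lemma 2 covers the intermediate frequencies. By Fourier inversion, the density of $\widetilde S+\sigma Z$ is uniformly within $O(N^{-2})$ of $p\varphi_\Lambda$.

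Both have negligible mass outside a ball whose radius is any positive power of $N$. Their total variation distance is thus $\widetilde O(N^{-2})$. Spherical shells of width $h$ have $|p|\varphi_\Lambda$-mass $O(h)$, so we may replace $\widetilde S$ by $S$. This proves both claims for $\sigma>0$.

Removing the noise moves the statistic by $\widetilde O(N^{-\varrho})$. Taking $\varrho$ arbitrarily close to $3/2$ gives the case $\sigma=0$. ∎

Write $G(x;\Lambda)=\Phi_\Lambda(|y|^2\le x)$ and $\mathcal E(x;\theta)=\mathcal E(\Pi_x;\theta)$. Lemmas 1 and 3 give, uniformly in $x$,
$$P(|S+\sigma Z|^2\le x)=G(x;\Lambda)+N^{-1}\mathcal E(x;\theta)+\widetilde O(\eta_N).\tag{10}$$
If $\Lambda=I$, inversion shows that the $(1-\alpha)$ quantile is
$$x_\alpha e^{k(\theta)/N}+\widetilde O(\eta_N),\qquad k(\theta)=-\frac{\mathcal E(x_\alpha;\theta)}{x_\alpha g_c(x_\alpha)}.\tag{11}$$

### A.5 Proof for Theorem 1

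Condition on the pooled ARTs without their group labels. Under (E), the groups form a uniformly random split. Pooled ranks do not depend on the labels. So $t$ and $t^\circ$ are the same function of a random split, applied to the pooled RTs and the pooled ARTs, respectively. Since $K$ annihilates constants, we may center at the pooled mean.

Suppose that the split array has covariance matrix $B$. The scaled group means then have asymptotic covariance $(\operatorname{diag}(1/\pi_i)-\mathbf 1\mathbf 1')\otimes B$. The matrix $K$ removes $\mathbf 1\mathbf 1'$, and the factor $\beta'B\beta$ cancels because $M$ is homogeneous of degree $-\frac12$. Hence
$$\Lambda=M(\Omega_0)\,\Omega_0\,M(\Omega_0)',\qquad\Omega_0=K\operatorname{diag}(1/\pi_i)K'.$$
This matrix does not depend on the array, and it is also the unconditional $\Lambda$.

Let $\widehat\vartheta$ list the pooled moments. By Lemma 1, the conditional expectation of $\Pi_x(t)$ or $\Pi_x(t^\circ)$ is w.o.p.
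$$G(x;\Lambda)+N^{-1}\mathcal E_{\rm split}(\Pi_x;\widehat\vartheta)+O(N^{-2}).$$
The exceptional event is negligible, because the cutoff statistics are $O(\sqrt N)$.

For both arrays, $\widehat\vartheta$ estimates the moments $\vartheta$ of $P_1$ with bias and variance $O(1/N)$. Taylor's formula gives
$$E\,\mathcal E_{\rm split}(\Pi_x;\widehat\vartheta)=\mathcal E_{\rm split}(\Pi_x;\vartheta)+O(1/N).$$
Therefore
$$\sup_x|E\,\Pi_x(t)-E\,\Pi_x(t^\circ)|=O(N^{-2}),\tag{12}$$
and Lemma 3 completes the proof. ∎

### A.6 Proof for Theorem 2

Let $k$ be the function in (11) for the raw mode. Put $\theta=\theta(P)$, and let $\widehat\theta$ list the corresponding group moments of the RTs. By (10), (11) and Theorem 1,
$$x^*=x_\alpha e^{k(\widehat\theta)/N}+\widetilde O(\eta_N),\qquad P(T>x_\alpha e^{k(\theta)/N})=\alpha+\widetilde O(\eta_N).$$

Enlarge $L$ so that $\widehat\theta$ is part of $V$. The statistics
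$$S_1=te^{-k(\widehat\theta)/2N},\qquad S_2=te^{-k(\theta)/2N}$$
are admissible with $\Lambda=I$. Multiplying $\sigma Z$ by either exponential changes it by only $\widetilde O(N^{-2})$. By Lemma 3, with $\Pi=\Pi_{x_\alpha}$, the level error therefore equals, up to $\widetilde O(\eta_N)$,
$$E\,\Pi(S_2)-E\,\Pi(S_1)=\frac1{2N}E\big[(k(\widehat\theta)-k(\theta))\,t'\nabla\Pi(t)\big]+O(N^{-2}).$$

The bracket equals $N^{-1/2}$ times an odd polynomial in $\xi$, plus a term that is $O(1/N)$ in $L^1$. By Lemma 1, its expectation is $O(1/N)$. ∎

### A.7 Proof for Theorem 3

**Radial Perturbations.** Let $S$ and $S_1$ be admissible with $\Lambda=I$. Suppose that, for a polynomial $q$,
$$S_1=S\big(1+q(\xi)/2N\big)+O(N^{-3/2})\quad\text{in every }L^p.$$
Suppose also that, in the Gaussian limit, $E[q(\xi)\mid S=y]=w(|y|^2)$ with $w$ affine. Then
$$P(|S_1|^2>x)-P(|S|^2>x)=xg_c(x)w(x)/N+\widetilde O(N^{-3/2}).\tag{13}$$

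Indeed, by Lemmas 1 and 3 and integration by parts, the left side equals, up to this error,
$$-\frac1{2N}\int w(|y|^2)\,y'\nabla\Pi_x\,\varphi_I=\frac1{2N}\int\Pi_x\operatorname{div}\big(y\,w(|y|^2)\varphi_I\big).$$
The divergence is $\varphi_I$ times a polynomial of degree at most four. We may thus replace $\Pi_x$ by the indicator of the ball, and the divergence theorem gives (13).

**Part (a).** Let $\bar\delta=(\bar{\mathbf y}_1-\bar{\mathbf y}_2)/2$, and let $B$ be the pooled covariance matrix with divisor $N$. Put $R=\bar\delta'B^{-1}\bar\delta$, and let $R_x$ be the same quantity for the covariates alone.

Let $e_1,\dots,e_N$ be the pooled regression residuals, scaled to mean square one. Let $b_k=\pm1$ indicate the group, and put $W=N^{-1/2}\sum_kb_ke_k$. Then $W$ is admissible, and $W^2=N(R-R_x)$.

The within-group covariance matrix is $B-\bar\delta\bar\delta'$. Block inversion and the Sherman–Morrison formula give
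$$t^2=(N-2)\Big(\frac R{1-R}-\frac{R_x}{1-R_x}\Big)=\frac{(1-2/N)\,W^2}{(1-R)(1-R_x)}.\tag{14}$$
In the limit, $NR_x$ is $\chi^2_d$ and independent of $W$. So (13) applies to $S=W$ with $w(x)=x+2d-2$.

Under a random split, $W$ is symmetric. For distinct indices,
$$Eb_1b_2=-\frac1{N-1},\qquad Eb_1b_2b_3b_4=\frac3{(N-1)(N-3)}.$$
Using $\sum e_k=0$ and $\sum e_k^2=N$, we obtain
$$EW^2=1+\frac1N+O(N^{-2}),\qquad EW^4=3+\frac{6-2\mu_4}N+O(N^{-2}).$$
The fourth cumulant is thus $-2\mu_4/N+O(N^{-2})$. By (3), the sixth and eighth cumulants are $O(N^{-2})$. Lemma 3 yields
$$P(|W|>z)=\alpha+\frac{z\varphi(z)}N\Big[1-\frac{\mu_4(z^2-3)}6\Big]+\widetilde O(N^{-3/2}).$$
Adding (13), with $z^2g_1(z^2)=z\varphi(z)$, proves the first formula.

For the second, let $s_i^2=\widehat\beta'C_i\widehat\beta$. Then
$$\widehat f_0=(N/2-1)\frac{(s_1^2+s_2^2)^2}{s_1^4+s_2^4}=N+\widetilde O(1).$$
The critical value for $|t|$ is the Student quantile $z+(z^3+z)/4N+\widetilde O(N^{-2})$. This lowers the level by $z\varphi(z)(z^2+1)/2N$, as required.

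**Part (b).** Let $1+\delta_j$ be the eigenvalues of $c\,\widehat\Omega/\operatorname{tr}\widehat\Omega$. Then $\sum\delta_j=0$, and $\zeta=\sum\delta_j^2=\widetilde O(1/N)$ is a smooth function of $V$. The bootstrap covariance $\Lambda^*$ has eigenvalues $(1+\delta_j)/(1+\zeta/c)$.

Expand the Laplace transform of $\sum_j(1+\delta_j)Z_j^2$, with independent standard normal $Z_j$, to second order in the $\delta_j$. Its cdf is
$$G_c+\tfrac\zeta4(G_c-2G_{c+2}+G_{c+4})+O(\zeta^{3/2}).$$
Use $G_c-G_{c+2}=2g_{c+2}=2xg_c/c$ and include the scale factor $1+\zeta/c$. Near $x_\alpha$, this gives
$$G(x;\Lambda^*)=G_c(x)+\zeta\,b(x)\,xg_c(x)+O(\zeta^{3/2}),\qquad b(x)=\frac1{2c}\Big(3-\frac x{c+2}\Big).$$

Let $x_N=x_\alpha+O(1/N)$ be the $(1-\alpha)$ quantile of $T$. By (2), (10) and Theorem 1,
$$x^*=x_Ne^{-b(x_\alpha)\zeta}+\widetilde O(N^{-3/2}).$$
So we apply (13) to $S=t$ and $S_1=te^{b(x_\alpha)\zeta/2}$.

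Let $\omega_i=\sqrt{n_i}\,(s_i^2/s^2-1)$, where $s^2$ is the population residual variance. From $K'K=I-\mathbf 1\mathbf 1'/a$, we get
$$N\zeta=(a-2)\sum_i(\omega_i-\bar\omega)^2+O(N^{-1/2})\quad\text{in every }L^p.$$
Estimating $\gamma$ does not affect $\omega_i$ to first order, because under (E) its limit minimizes the residual variance in every group.

In the Gaussian limit, $t=K(Z_1,\dots,Z_a)'$ and
$$\omega_i=\mu_3Z_i+(\mu_4-1-\mu_3^2)^{1/2}\widetilde Z_i,$$
with independent standard normal $Z_i$ and $\widetilde Z_i$. Hence
$$w(x)=b(x_\alpha)(a-2)\big[\mu_3^2x+(a-1)(\mu_4-1-\mu_3^2)\big],$$
and (13) gives the claim. ∎

### A.8 Proof for Theorem 4

By (2) and (11), $x^*$ is within $\widetilde O(N^{-3/2})$ of the oracle quantile $x^\circ=z^2+O(1/N)$. With $\Pi=\Pi_{x^\circ}$, the level error is therefore
$$E\,\Pi(t^\circ)-E\,\Pi(t)+\widetilde O(N^{-3/2}).$$

**Reduction to One Moment.** Standardize both components by their pooled means and variances. Let $W_r$ be the sum of component $r$ with signs $b_k$, divided by $\sqrt N$. Let $J$ be $\sqrt N$ times the pooled correlation. The average of the two copulas is the independence copula, so $(W_0,W_1,J)$ is a smooth statistic.

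The identity (14) holds with $W=(W_0-N^{-1/2}JW_1)(1-J^2/N)^{-1/2}$. Thus, for a polynomial $q$ that is the same in both modes,
$$E\,\Pi(t)=E\,\Pi(W_0)-N^{-1/2}E[\Pi'(W_0)W_1J]+N^{-1}Eq(W_0,W_1,J)+O(N^{-3/2}).\tag{15}$$

For a function $f$ of $(b,u_0,u_1)$, write $\mathbb L[f]=N^{-1/2}\sum_k(f_k-Ef_k)$ and $\langle f,g\rangle=E\,\mathbb L[f]\mathbb L[g]$. The expansions below show that in both modes the linear parts of $W_0,W_1,J$ are
$$\mathbb L[b\ell_0],\qquad \mathbb L[b\ell_1],\qquad \mathbb L[\ell_0\ell_1].$$
These are pairwise uncorrelated, because $\iint\ell_0\ell_1=0$ and, by the symmetry of $\lambda$, $\iint\ell_r^2\ell_{1-r}\lambda=0$.

The third term of (15) is therefore the same in both modes up to $O(N^{-3/2})$. So is the first, by (12) with $d=0$.

Expand the second term into cumulants. Means and third cumulants are $O(N^{-1/2})$. Covariances of distinct variables and all higher cumulants are $O(1/N)$. Up to $O(1/N)$, only the partitions with the block $\{W_0,W_1,J\}$ contribute. Since $\int\Pi''\varphi=\int\Pi(y)(y^2-1)\varphi(y)\,dy=-2z\varphi(z)+O(1/N)$, we obtain
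$$E[\Pi'(W_0)W_1J]=-2z\varphi(z)\,E[W_0W_1J]+O(1/N).$$
It remains to show that
$$\sqrt N\big(E_{\rm raw}-E_{\rm ranked}\big)[W_0W_1J]=\Delta+O(N^{-1/2}).\tag{16}$$

**Quadratic Terms.** Each of the three statistics equals its linear part plus $N^{-1/2}$ times a bilinear form in $\mathbb L$, up to $O(1/N)$ in every $L^p$. The product of the three linear parts cancels in (16).

Up to $O(1/N)$, fourth moments of $\mathbb L$ follow the Gaussian pairing rule. If $f_1$ and $f_2$ define the linear parts of the other two statistics, then $\langle f_1,f_2\rangle=0$. A term $\mathbb L[f]\mathbb L[g]$ therefore contributes
$$\langle f,f_1\rangle\langle g,f_2\rangle+\langle f,f_2\rangle\langle g,f_1\rangle .$$
The same rule applies to the two arguments of any bounded kernel.

*Raw mode.* The terms from estimating the variances contain the statistic's own linear part as a factor, so they contribute zero. Centering adds $-\mathbb L[\ell_0]\mathbb L[\ell_1]$ to the bilinear form of $J$. Since $\langle\ell_r,b\ell_r\rangle=0$ and $\langle\ell_r,b\ell_{1-r}\rangle=\rho$, the total contribution is $-\rho^2$.

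*Ranked mode.* Put $B_r(u)=\sqrt{12N}\,(\widehat H^{(r)}(u)-u)$, where $\widehat H^{(r)}$ is the normalized pooled empirical cdf of the ARTs. The standardized ranks are $\ell_r+N^{-1/2}B_r(u_r)$, up to a factor $1+O(N^{-2})$. Moreover, $\int B_r=-\mathbb L[\ell_r]$. The bilinear forms are therefore $\mathbb L[bB_r]$ for $W_r$, and
$$\mathbb L[B_0\ell_1]+\mathbb L[\ell_0B_1]+\mathbb L[\ell_0]\mathbb L[\ell_1]$$
for $J$. Here $B_r$ is treated as a fixed function inside $\mathbb L$.

The variable $B_r(u)$ has covariance $m_r(u)$ with $\mathbb L[b\ell_{1-r}]$, and it is uncorrelated with the other two linear parts. Since $m_r(0)=m_r(1)=0$, integration by parts gives
$$\int m_r=-\rho,\qquad \iint m_r(u_r)\,\ell_0\ell_1\lambda=\int(u-\tfrac12)\,m_rm_r'=-\tfrac12\int m_r^2 .$$
Hence $W_r$ contributes
$$\langle bm_r,\ell_0\ell_1\rangle=\rho^2-\tfrac12\int m_r^2,$$
and $J$ contributes
$$\sum_r\langle m_r\ell_{1-r},b\ell_r\rangle+\rho^2=\rho^2-\tfrac12\int(m_0^2+m_1^2).$$
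The total is $3\rho^2-\int(m_0^2+m_1^2)$. Subtracting it from $-\rho^2$ gives $\Delta$, which proves (16). ∎

### A.9 Proof for Theorem 5

Both $t$ and $t^\dagger$ are computed in ranked mode with the same $\Psi$, and both have $\Lambda=I$. Hence (11) holds for both with the same smooth function $k$. By (2),
$$x^\dagger=x_\alpha e^{k(\theta(Q))/N}+\widetilde O(N^{-3/2})=x_\alpha e^{k(\theta(P))/N}+\widetilde O(N^{-3/2}).$$
So w.o.p. $x^\dagger$ lies between two deterministic numbers within $N^{-3/2+\epsilon}$ of $x_\alpha e^{k(\theta(P))/N}$. Applying (10) to $t$ at these two numbers gives the claim. ∎
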